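# Who Plays with Whom: A Trichotomy for Learning Coalition Structures from Copies of Fixed Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Coalition Structure Learning (CSL), a platform recovers a hidden partition of $n$ agents into coalitions by presenting games and observing who deviates from a specified strategy profile. Known algorithms use payoffs or reserve prices built for this purpose. We study a platform that must use the games it already has, each with at most $k$ players, and can only choose who plays with whom. In each round it opens any number of copies of these games, which are played separately, and it sees one deviation bit per agent.

We classify all such families of games. For fixed $k$, the randomized round complexity is $\Theta(\log n)$ or $\Theta(n)$, or learning is impossible. Four explicit conditions on best responses decide which case holds, even under worst-case tie-breaking.

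We also show that the payoffs need not be known. Suppose that the specified profile is a Nash equilibrium from which some two players gain by deviating together, and that no coalition holds more than a $1/(50k^2)$ fraction of the agents. Then one randomized algorithm, given only $n$ and $k$, learns the coalition structure in $O(\log n)$ rounds. Both results use a new round-optimal procedure, not known to run in polynomial time, that learns a partition from adversarially chosen vertex covers.

## 1 Introduction

A card room that suspects collusion cannot rewrite the rules of poker, but it can decide who sits at which table. An advertising exchange decides which bidders meet in an auction, and a marketplace decides which sellers compete for a customer. Such platforms have little control over payoffs and much control over matchmaking.

Xu, Ling and Fang [1] introduced Coalition Structure Learning (CSL), in which a platform identifies all coalitions through experiments. Xu, Feng and Fang [2] showed that if each agent's deviation is visible, then $\log_2 n+2$ rounds suffice, which is nearly optimal. Their algorithm runs many copies of a two-player game constructed for the task. They treat congestion games, graphical games and auctions one at a time, each with its own construction.

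This leaves open which games reveal coalitions, and how quickly. An arbitrary game presents three difficulties. An agent may deviate even when it is alone, which hides whatever else its bit could have told us. A game may need more than two players, and the extra players may themselves be colluding. Finally, a coalition may be free to choose which of its members deviates, as two Cournot firms are when they cut their joint output. In this last case an agent can avoid ever deviating, so a binary search driven by its own bit fails.

We answer the question for all games with a bounded number of players.

### 1.1 Our Results

We call the platform's set of games, with their specified profiles, a *format*. Each game has at most $k$ players, and constants may depend on $k$ unless we call them absolute. Complexity refers to randomized algorithms.

| Format | Rounds | Upper bound | Lower bound |
|---|---|---|---|
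| Not separating | impossible | – | Lemma 2.2 |
| Separating, no tempted pair | $\Theta(n)$ | Theorem 3.3 | Lemma 2.4 |
| Separating, with a tempted pair | $\Theta(\log n)$ | Theorem 5.2 | Lemma 2.3 |

*Table 1: The classification.*

**A trichotomy.** Every format falls in one row of Table 1 (Theorem 2.1). Being *separating* consists of three tests, which involve only single players, pairs, all players, and all players but one. A pair of players is *tempted* if each of its joint best responses moves a player who would not have moved alone. No format has an intermediate complexity such as $\log^2 n$ or $\sqrt n$.

**Equilibria.** Take one game whose specified profile is a Nash equilibrium, and suppose that joint best responses are unique. If the equilibrium does not maximize total utility and some pair gains by deviating, then $\Theta(\log n)$ rounds are needed, and a deterministic polynomial-time algorithm attains this. Otherwise learning is impossible (Corollary 5.3). Thus any such inefficient equilibrium with a profitable pair is as good as a designed game, up to a constant factor.

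**Unknown games.** If coalitions have at most $n/(50k^2)$ members, only the behavior of single players and pairs matters (Theorem 6.1). If the profile is also an equilibrium from which some pair gains, the platform needs no knowledge of the payoffs (Theorem 6.2).

**Learning from vertex covers.** Suppose that we may query a graph on the agents and receive an adversarial vertex cover of its edges inside coalitions, using only endpoints of those edges. We show that $O(\log n)$ randomized queries determine the partition (Theorem 4.3). This is the main technical step. It makes $O(\log n)$ rounds possible despite both ties and unknown payoffs, but it computes maximum independent sets.

**Single-bit observations.** For the one-bit oracle of [1], the same method gives a trichotomy between $\Theta(n\log n)$, $\Theta(n^2)$ and impossibility (Appendix A).

### 1.2 Related Work

The closest works are [1, 2], from which we take the behavior model, the oracles and the counting lower bound. It is remarked in [1] that other games with the right behavior could replace the gadget used there. To our knowledge, no classification was known. The directed prisoner's dilemma and the directed Braess's paradox of [2] lie in the last row of Table 1, so we recover their $O(\log n)$ bounds, though not the sharp leading constant. The graphical and auction results of [2] limit how many games can be played at once, and we do not cover those settings. Other work tests for collusion in observed play [3, 4, 5]. For an equilibrium, having no tempted pair is a transferable-utility version of 2-resilience [6].

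Learning a partition from same-class queries has been studied in few rounds [7, 8, 9], with a separate answer for every query. Here all the tests that involve an agent are merged into one bit. Lemma 3.4 uses the merging scheme of Devanny, Goodrich and Jetviroj [7]. Our calibration stage adapts the halve-or-double feedback rule of Scott, Jeavons and Xu [10] for distributed maximal independent set. We need a different analysis because our feedback is adversarial. Ruling out candidates by negative tests is standard in group testing [11]. The form of the main theorem is inspired by Schaefer's dichotomy [12].

## 2 Notations and Preliminaries

The set $N$ of $n$ agents is partitioned into coalitions by a hidden structure $\mathcal S^*$. Distinct agents in the same coalition are *teammates*. A partition *unites* a set that lies in one class, and *scatters* a set whose elements lie in distinct classes.

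**Definition 2.1.** A **table** $g$ is a game with a specified strategy profile $\Sigma$. Its players form a set $K_g$ of **seats**, with $2\le |K_g|\le k$. A **format** is a nonempty set of tables. A **seating** of $g$ assigns distinct agents to its seats.

**Behavior model.** As in [2], a coalition maximizes the sum of its members' utilities against the specified strategies of the others. We assume that best responses exist. Suppose that a coalition occupies the seats $T\subseteq K_g$. If $\Sigma_T$ is a joint best response, let $\mathcal D_g(T)=\{\varnothing\}$. Otherwise let $\mathcal D_g(T)$ contain, for each joint best response, the set of seats at which it differs from $\Sigma_T$. For disjoint sets of seats, write
$$\mathcal D_g(T_1\mid\dots\mid T_m)=\{D_1\cup\dots\cup D_m : D_i\in\mathcal D_g(T_i)\}.$$

The proof of the trichotomy uses only that $\mathcal D_g(T)$ is a nonempty family of subsets of $T$. It therefore also applies when $\mathcal D_g(T)$ lists the possible reactions of boundedly rational agents, or of agents whose payoffs are drawn adversarially at each table from a known set.

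**Multiple-bit observation oracle.** In a round, the platform opens any finite list of seated tables, and an agent may sit at many of them. For each table and each coalition present there, an adversary picks the deviating seats from $\mathcal D_g(T)$. The adversary knows $\mathcal S^*$ and the history up to and including the current list. The platform observes only the set $O$ of agents who deviate at one or more tables.

Tables are thus played separately: a coalition leaves $\Sigma$ at a table only if it gains at that table. This is exactly the oracle of [2] applied to the product of the tables, provided that $\Sigma_T$ is the only joint best response whenever it is one. Without that proviso, the product oracle would also let a coalition that deviates somewhere make payoff-irrelevant changes elsewhere. We do not allow those changes.

An algorithm *solves CSL* if it outputs $\mathcal S^*$ with probability at least $2/3$, for every $\mathcal S^*$ and every adversary. Except in Theorem 6.2, it knows the format.

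**Definition 2.2.** A format is **separating** if it passes the following three tests, possibly with different tables.

- **(S1)** Some table has seats $s\ne t$ with $\mathcal D_g(\{s,t\})\cap\mathcal D_g(\{s\}\mid\{t\})=\varnothing$.
- **(S2)** Some table, with seats $s_1,\dots,s_m$, has $\mathcal D_g(K_g)\cap\mathcal D_g(\{s_1\}\mid\dots\mid\{s_m\})=\varnothing$.
- **(S3)** Some table has a seat $t$ with $\mathcal D_g(K_g)\cap\mathcal D_g(K_g\setminus\{t\}\mid\{t\})=\varnothing$.

**Definition 2.3.** A seat $s$ is **quiet** if $\mathcal D_g(\{s\})=\{\varnothing\}$. A pair $\{s,t\}$ of seats is **tempted** if every member of $\mathcal D_g(\{s,t\})$ contains a quiet seat. It is **anchored at $s$** if $s$ is quiet and belongs to every member of $\mathcal D_g(\{s,t\})$.

A tempted pair witnesses (S1). If a tempted pair is not anchored, then both of its seats are quiet and $\mathcal D_g(\{s,t\})$ has more than one member.

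**Theorem 2.1 (Trichotomy).** *Fix $k$ and a format whose tables have at most $k$ seats.*

1. *If the format is not separating, no algorithm solves CSL for any $n\ge2$.*
2. *If it is separating and has no tempted pair, the round complexity is $\Theta(n)$.*
3. *If it is separating and has a tempted pair, the round complexity is $\Theta(\log n)$.*

*The upper bound is attained by a deterministic polynomial-time algorithm in case 2, and also in case 3 if some pair is anchored. In the remaining case it is attained by a randomized algorithm that never errs and stops within $O(\log n)$ rounds with probability $1-O(n^{-4})$.*

### 2.1 Lower Bounds on the Number of Rounds

Let $\mathcal S_0$ be the structure of all singletons. Let $\mathcal S_{ab}$ be the structure whose only nonsingleton coalition is $\{a,b\}$.

**Lemma 2.2.** *If one of (S1)–(S3) fails, no algorithm solves CSL. If (S1) fails, this holds even for coalitions of size at most two.*

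*Proof.* If (S1) fails, compare $\mathcal S_0$ with $\mathcal S_{ab}$. If (S2) fails, compare $\mathcal S_0$ with $\{N\}$. If (S3) fails, compare $\{N\}$ with $\{N\setminus\{a\},\{a\}\}$.

In each case, every seated table has a set of deviators that is possible under both structures. Either the two structures split its seats in the same way, or the failed test supplies such a set. An adversary that always picks this set produces the same observations under both structures. On one of them the algorithm succeeds with probability at most $1/2$. ∎

The next bound is the counting argument of [2].

**Lemma 2.3.** *Solving CSL takes at least $\frac12\log_2 n-O(1)$ rounds, even for coalitions of size at most two.*

*Proof.* There are at least $\lfloor n/2\rfloor!$ such structures. Fix a deterministic adversary. For each value of its coins, an $R$-round algorithm has at most $2^{nR}$ possible outputs. Hence $2^{nR}\ge\frac23\lfloor n/2\rfloor!$. ∎

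**Lemma 2.4.** *If there is no tempted pair, solving CSL takes at least $\frac{n-1}{6(k-1)}$ rounds, even for coalitions of size at most two.*

*Proof.* Let an agent with no teammate at its table deviate exactly when its seat is not quiet. Let two teammates at a table use a member of $\mathcal D_g(\{s,t\})$ that contains no quiet seat.

Fix a round, and let $O_0$ be the set of agents that hold a non-quiet seat somewhere. Under $\mathcal S_0$ the observation is $O_0$. For each $v\in O_0$, fix one table at which $v$ holds such a seat, and call $\{v,w\}$ *exposed* if $w$ also sits there. At most $n(k-1)$ pairs are exposed.

If $\{a,b\}$ is not exposed, then the observation under $\mathcal S_{ab}$ is also $O_0$. Indeed, only non-quiet seats deviate, and every $v\in O_0$ deviates at its fixed table.

The algorithm outputs $\mathcal S_0$ with probability at least $2/3$ under $\mathcal S_0$, and at most $1/3$ under $\mathcal S_{ab}$. So its run on $\mathcal S_0$ exposes each pair with probability at least $1/3$. With $R$ rounds, this gives $Rn(k-1)\ge\frac13\binom n2$. ∎

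## 3 Multiple-bit CSL with Separating Formats

This section shows that three tests are enough: every separating format can compare disjoint pairs of agents in a constant number of rounds. The reason is that any two partitions of a large set differ in one of four simple ways.

**Definition 3.1.** Let $W$ be a set of $k$ agents and let $a,b\notin W$. The four **patterns** are the following unordered pairs of partitions.

- **(P1)** On $W$: all singletons, versus $\{W\}$.
- **(P2)** On $W\cup\{a\}$: one class, versus $\{W,\{a\}\}$.
- **(P3)** On $W\cup\{a,b\}$: all singletons, versus the class $\{a,b\}$ with all others singletons.
- **(P4)** On $W\cup\{a,b\}$: $\{W,\{a\},\{b\}\}$, versus $\{W,\{a,b\}\}$.

Put $n_0=(k+3)^4+2$.

**Lemma 3.1.** *Any two distinct partitions of a set of at least $n_0$ agents restrict to a pattern on some subset.*

*Proof.* Name the partitions $P$ and $P'$ so that some agents $a,b$ are together in $P$ and apart in $P'$. Among any $r^2$ agents, a partition either unites $r$ of them or scatters $r$ of them. Applying this twice gives a set $U$ of $k+3$ agents, not containing $a$ or $b$, that is united or scattered by each of $P$ and $P'$.

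If one partition unites $U$ and the other scatters it, we obtain (P1).

If both scatter $U$, then at most three agents of $U$ share a class with $a$ or $b$ in either partition. Discarding them gives (P3).

Suppose that both unite $U$. If $a$ or $b$ lies in the class of $U$ in exactly one of the partitions, we obtain (P2). Otherwise neither lies in that class in either partition. For if one did, then both would lie in it in $P$, hence also in $P'$, where they are apart. This gives (P4). ∎

**Lemma 3.2.** *Let the format be separating and let $n\ge n_0$. Given a matching on $N$, one can determine deterministically, in $O(1)$ rounds, which of its edges join teammates.*

*Proof.* Fix one witness table for each test. For each pattern, some seating of a witness table has no outcome that is possible under both partitions:

- For (P1), fill the table of (S2) from $W$.
- For (P2), put $a$ in seat $t$ of the table of (S3), and fill the other seats from $W$.
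- For (P3) and (P4), put $a,b$ in seats $s,t$ of the table of (S1), and fill the other seats from $W$.

Divide $N$ into blocks of between $n_0$ and $2n_0$ agents, without splitting an edge of the matching. In all blocks simultaneously, try every seating of the three witness tables within the block, one per round. This takes at most $3(2n_0)^k$ rounds. No agent sits at two tables in a round, so $O$ reveals the outcome at every table. By Lemma 3.1, only one partition of each block is consistent with these outcomes. ∎

The complete graph on $N$ is a union of at most $n$ matchings, which gives the following.

**Theorem 3.3.** *Every separating format solves CSL deterministically in $O(n)$ rounds and polynomial time.*

For faster algorithms we will need agents to occupy the seats that we do not use. A **filler pool** is a set of $5(k-2)$ agents, no two of whom are teammates.

**Lemma 3.4.** *With a separating format, a deterministic polynomial-time algorithm finds either $\mathcal S^*$ or a filler pool in $O(\log n)$ rounds.*

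*Proof.* Maintain disjoint groups, initially singletons, on each of which the restriction of $\mathcal S^*$ is known. If some group meets at least $5k$ coalitions, take a filler pool from it and stop. Otherwise pair up the groups, and merge each pair by comparing their class representatives. This takes at most $5k$ applications of Lemma 3.2, run for all pairs at once. After $\lceil\log_2n\rceil$ such phases, only one group remains. ∎

## 4 Multiple-bit CSL with the Cover Oracle

We now study the information that a tempted pair of quiet seats provides. Call an edge between two teammates *internal*.

**Definition 4.1.** Given a graph on $N$, the **cover oracle** returns an adversarially chosen set $L\subseteq N$ such that:

- **(C1)** every internal edge has an endpoint in $L$;
- **(C2)** every agent in $L$ is incident to an internal edge.

An edge with neither endpoint in $L$ certifies that its endpoints are not teammates. Such certificates can be scarce in a dense graph, where nearly everyone may be in $L$, and a sparse graph has few edges to certify. For a coalition of size $s$, the right edge density is about $1/s$. Spending $\Theta(\log n)$ queries on each density in turn would cost $\Theta(\log^2n)$ queries. We instead let the agents find their own densities simultaneously.

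We use the following constants, which we have not optimized:
$$\kappa=2^{11},\quad \varepsilon=\frac1{32\kappa},\quad \gamma=2^{-18},\quad \beta=\frac{\gamma}{4\kappa},\quad \tau=16\lceil\log_2n\rceil,\quad \tau'=\lceil2^{40}\ln n\rceil .$$

Given probabilities $p_{uv}$, the subroutine $\mathrm{Sample}(p)$ queries $\tau'$ independent graphs, each containing every pair $uv$ independently with probability $p_{uv}$. Agents $u$ and $v$ **conflict** if, in one of these queries, $uv$ is an edge and $u,v\notin L$. By (C1), teammates never conflict. The **load** of $v$ is the sum of $p_{uv}$ over its teammates $u$.

**Lemma 4.1.** *Let $W$ be a set of agents, each of load at most $1/8$. There is an event $E$ of probability at least $1-n^{-4}$ such that, for every fixed set $F$ of pairs of non-teammates in $W$,*
$$\Pr[E\text{ holds and no pair in }F\text{ conflicts}]\le\exp\Big(-\frac{\tau'}2\sum_{uv\in F}p_{uv}\Big).$$

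*Proof.* Let $E$ be the event that each $v\in W$ has an internal edge in at most $\tau'/4$ of the graphs. By Hoeffding's inequality, $E$ fails with probability at most $ne^{-\tau'/32}\le n^{-4}$.

Condition on the internal edges of all the graphs, and suppose that $E$ holds. For each $uv\in F$, there are at least $\tau'/2$ graphs in which neither $u$ nor $v$ has an internal edge. By (C2), neither is in $L$ for those graphs, whatever the adversary does. So they conflict if $uv$ appears in any one of them. These appearances are independent of each other and of the conditioning. ∎

---

**Algorithm 1: Calibrate, Seed and Attach**

1. Set the level $\ell_v\leftarrow0$ for every $v\in N$.
2. Repeat $\tau$ times:
   - Query a graph containing each pair $uv$ independently with probability $2^{-\max(\ell_u,\ell_v)}$.
   - Set $\ell_v\leftarrow\ell_v+1$ if $v\in L$, and $\ell_v\leftarrow\max(\ell_v-1,0)$ otherwise.
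3. Let $h_v$ be the $(\tau/2)$-th smallest of the $\tau$ levels used by $v$. Let $V_j=\{v:h_v=j\}$.
4. Run $\mathrm{Sample}(p)$ with $p_{uv}=\varepsilon2^{-\max(h_u,h_v)}$.
5. For $j$ from $\max_v h_v$ down to $0$, repeat:
   - Let $R$ be the set of agents in $V_j$ that conflict with some member of each core declared so far.
   - Let $I$ be a largest conflict-free subset of $R$.
   - If $|I|\ge\gamma2^j$, declare $I$ a **core**. Otherwise move to the next $j$.
6. Run $\mathrm{Sample}(p)$ afresh, with $p_{uv}=\beta/(8|Q|)$ when $u$ is in a core $Q$ and $v$ is in no core, and with $p_{uv}=0$ for all other pairs.
7. Attach each agent outside the cores to a core with which it had no conflict in Line 6. Return the resulting partition, or an arbitrary one if some agent cannot be attached.

---

Lines 1 to 3 estimate coalition sizes. The adversary can spoil the estimate of any chosen agent, but not the estimates of most of a coalition. Lines 4 and 5 find one core in each coalition, containing a constant fraction of its members. Working from the top level down is important, because an agent whose estimate is too small is then screened out by its own coalition's core. Lines 6 and 7 spread the remaining tests over the members of each core.

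**Lemma 4.2.** *With probability at least $1-2n^{-4}$, every coalition $S$ has a level $j(S)$ with*
$$|S|<4\kappa2^{j(S)}\qquad\text{and}\qquad|S\cap V_{j(S)}|\ge\gamma2^{j(S)}.$$

*Proof.* Generate the graphs of Line 2 from independent uniform variables $\xi_{uv,r}\in[0,1]$. The pair $uv$ is an edge in query $r$ exactly when $\xi_{uv,r}\le2^{-\max(\ell_u,\ell_v)}$. We prove two claims. The bad events that we bound depend only on these variables, so the bounds hold against every adversary.

*Claim (i). With probability at least $1-n^{-4}$, for every coalition $S$ and every $j\ge0$, fewer than $\kappa2^j$ members of $S$ have $h_v\le j$.*

Suppose that $A\subseteq S$ consists of $a=\kappa2^j$ such members. Then $j+1\le\log_2n\le\tau/16$. Let $U_r$ be the set of $v\in A$ with $\ell_v\le j+1$ and $v\notin L$ in query $r$.

Fix $v\in A$, and let $x$ be the number of $r$ with $v\in U_r$. The quantity $\min(\ell_v,j+1)$ rises by one in each query with $\ell_v\le j$ and $v\in L$. It falls only when $v\in U_r$, and then by at most one. Hence at most $x+j+1$ queries have $\ell_v\le j$ and $v\in L$. At most $x$ queries have $\ell_v\le j$ and $v\notin L$. Since $h_v\le j$, we get $\tau/2\le2x+j+1$, and so $x\ge\tau/8$. Therefore $\sum_r|U_r|\ge a\tau/8$.

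By (C1), $U_r$ spans no edge of query $r$. So every pair $uv$ in $U_r$ has $\xi_{uv,r}>2^{-j-1}=\kappa/(2a)$. By convexity, and since $a\ge16$,
$$\sum_r\binom{|U_r|}{2}\ge\frac{\tau a^2}{256}.$$
For fixed sets $A,U_1,\dots,U_\tau$, all these inequalities on $\xi$ hold with probability at most $\exp(-\kappa a\tau/512)=e^{-4a\tau}$. There are at most $n^a2^{a\tau}\le4^{a\tau}$ choices of the sets. Summing over $a$ gives a total of at most $2^{-\tau}\le n^{-4}$.

*Claim (ii). With probability at least $1-n^{-4}$, at least half of the members of every coalition $S$ have $2^{h_v}\le\kappa|S|$.*

Let $s=|S|$, and let $j$ be the largest integer with $2^j\le\kappa s$. Suppose that more than $s/2$ members have $h_v\ge j+1$, and fix one of them.

The quantity $\max(\ell_v,j)$ starts at its minimum possible value. It falls by one in each query with $\ell_v\ge j+1$ and $v\notin L$. It rises only in queries with $\ell_v\ge j$ and $v\in L$. Let $y$ count the queries of the latter kind. At least $\tau/2$ queries have $\ell_v\ge j+1$, so $\tau/2\le2y$.

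By (C2), each of these $y$ queries has a pair $uv$ in $S$ with $\xi_{uv,r}\le2^{-j}<2/(\kappa s)$. Each variable serves at most two agents. Hence at least $m=s\tau/16$ of the at most $s^2\tau/2$ variables inside $S$ are below $2/(\kappa s)$. This has probability at most
$$\Big(\frac{e\,s\tau/\kappa}{m}\Big)^m=\Big(\frac{16e}{\kappa}\Big)^m\le2^{-5m}\le n^{-5}.$$
A union bound over the coalitions proves the claim.

Now assume both claims, and let $|S|=s$. By (i), fewer than $s/4$ members have $2^{h_v}\le s/(4\kappa)$. By (ii), at least $s/4$ members therefore satisfy
$$\frac{s}{4\kappa}<2^{h_v}\le\kappa s.$$
This range contains at most $24$ powers of two. So one level $j$ in the range holds at least $s/96\ge2^j/(96\kappa)\ge\gamma2^j$ members. ∎

**Theorem 4.3.** *Algorithm 1 makes $O(\log n)$ cover queries, with an absolute constant, and returns $\mathcal S^*$ with probability at least $1-8n^{-4}$. Three further queries decide with certainty whether its output is correct.*

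*Proof.* The number of queries is $\tau+2\tau'$. For correctness, condition on an outcome of Lines 1 to 3 that satisfies Lemma 4.2.

Call a nonempty set $S\cap V_j$, with $S\in\mathcal S^*$, a *piece* of level $j$. It is *light* if $|S|<4\kappa2^j$, and *large* if it has at least $\gamma2^j$ members. Let $W$ be the union of the light pieces. In Line 4, an agent in a light piece of level $j$ has load at most $|S|\varepsilon2^{-j}<1/8$. So Lemma 4.1 applies to $W$.

*Step 1: two properties of the conflicts.* We show that the following hold after Line 4, except with probability $4n^{-4}$.

- **(a)** If $Q$ is a light, large piece of level $j$, then every $v\in W$ with $h_v\le j$ that is outside the coalition of $Q$ conflicts with a member of $Q$.
- **(b)** If $I\subseteq W\cap V_j$ is conflict-free, has size at least $\gamma2^j$, and is at least as large as every piece it meets, then $I$ is a piece.

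For (a), the probabilities of the pairs between $v$ and $Q$ sum to $|Q|\varepsilon2^{-j}\ge\gamma\varepsilon$. There are at most $n^2$ choices of $(v,Q)$. So $E$ holds and (a) fails with probability at most $n^2e^{-\gamma\varepsilon\tau'/2}\le n^{-4}$.

For (b), consider a set $I\subseteq W\cap V_j$ that meets the two size conditions and is not a piece. Let $Q$ be a piece with the largest intersection with $I$, and put $d=|I\setminus Q|$. Since $|I|\ge|Q|$ and $I\ne Q$, we have $d\ge1$ and $|Q\setminus I|\le d$. The set $I$ is determined by $Q$, $I\setminus Q$ and $Q\setminus I$. So for each $d$, there are at most $n\cdot n^d(n+1)^d\le n^{4d}$ such sets.

By the choice of $Q$, every agent in $I\setminus Q$ has at least $|I|/2$ non-teammates in $I$. Thus $I$ contains at least $d|I|/4\ge d\gamma2^j/4$ pairs of non-teammates, each with $p_{uv}=\varepsilon2^{-j}$. By Lemma 4.1, $E$ holds and $I$ is conflict-free with probability at most $e^{-d\gamma\varepsilon\tau'/8}\le n^{-8d}$. Summing over all $I$ gives at most $2n^{-4}$. Adding the probability that $E$ fails completes this step.

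*Step 2: every coalition receives exactly one core.* Assume (a) and (b). We show that two invariants hold while Line 5 processes level $j$:

- The cores are light, large pieces of level at least $j$, and they lie in distinct coalitions.
- Every coalition with $j(S)>j$ has a core.

Both hold at the start. Suppose that they hold now. A member of a coalition that has a core does not conflict with that core, so it is not in $R$. A coalition $S$ without a core has $j(S)\le j$. Its piece of level $j$, if it has one, is therefore light, and by (a) this piece lies in $R$.

So $R$ is exactly the union of the level-$j$ pieces of the coalitions without cores, and $R\subseteq W$. Pieces are conflict-free, so $I$ is at least as large as each piece in $R$. If $|I|\ge\gamma2^j$, then $I$ is one of these pieces by (b), and the first invariant is preserved. If $|I|<\gamma2^j$, then $R$ contains no large piece. Every coalition with $j(S)=j$ then has a core, which gives the second invariant for the next level.

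At the end, each coalition $S$ has exactly one core $Q$. Because $Q$ is light and large, $|Q|\ge\beta|S|$.

*Step 3: attaching the other agents.* In Line 6, a member of a core $Q\subseteq S$ has load at most $|S|\beta/(8|Q|)\le1/8$. An agent outside the cores has load $\beta/8$. So Lemma 4.1 applies with $W=N$.

The probabilities of the pairs between an outside agent and a given core sum to $\beta/8$. Hence, except with probability $n^{-4}+n^2e^{-\beta\tau'/16}\le2n^{-4}$, every outside agent conflicts with every core other than its own. Line 7 then returns $\mathcal S^*$. The total failure probability is at most $(2+4+2)n^{-4}$.

*Verification.* Arrange each output class in a path, and split the edges of these paths into two matchings. When a matching is queried, an edge is internal exactly when it has an endpoint in $L$. So two queries check that each class lies within a coalition. Then query a clique on one representative of each class. The answer is empty exactly when no two representatives are teammates. ∎

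## 5 Multiple-bit CSL with Tempted Pairs

We now turn any tempted pair into a usable oracle. Fillers disturb the behavior of their own teammates, whom we do not yet know. We handle this by rotating through five sets of fillers.

**Lemma 5.1.** *Suppose that a filler pool is known, and let $\{s,t\}$ be a tempted pair of a table $g$.*

1. *If both seats are quiet, five rounds simulate a cover query.*
2. *If the pair is anchored at $s$, five rounds reveal, for any chosen $X\subseteq N$, which agents outside $X$ have a teammate in $X$.*

*Proof.* Split the pool into sets $F_1,\dots,F_5$ of size $k-2$. Take a directed graph $H$ on $N$. In round $i$, for every arc $(u,v)$ with $u,v\notin F_i$, open a copy of $g$ with $u$ in seat $s$, $v$ in seat $t$, and agents of $F_i$ in the other seats. *Report* the agents who deviate in at least two of the five rounds.

Call round $i$ *clean* for a coalition $S$ if $S\cap F_i=\varnothing$. Every coalition has at least four clean rounds. In a clean round, all arcs inside $S$ are opened, and the seats that $S$ occupies at any table form a subset of $\{s,t\}$.

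For part 1, let $H$ be any orientation of the query graph. An agent with no internal edge does not deviate in any clean round of its coalition, so it is not reported. For an internal edge, some endpoint deviates in each of at least four clean rounds, so some endpoint is reported. The reported set therefore satisfies (C1) and (C2).

For part 2, let $H$ consist of all arcs from $N\setminus X$ to $X$. In a clean round of its coalition, an agent $u\notin X$ holds only seat $s$. It deviates exactly when it has a teammate in $X$. So it is reported exactly in that case. ∎

For an anchored pair we use the following variant of the bitwise search in [2]. Label the agents by distinct binary strings of length $\lceil\log_2n\rceil$.

---

**Algorithm 2: Prefix Search**

1. Let $\pi_v$ be the empty string for every $v\in N$.
2. Repeat $\lceil\log_2n\rceil$ times:
   - Let $X$ be the set of agents $v$ whose label begins with $\pi_v0$.
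   - Apply Lemma 5.1(2) to $X$.
   - Append $0$ to $\pi_v$ if $v$ is in $X$ or has a teammate in $X$. Otherwise append $1$.
3. Return the partition of $N$ according to the value of $\pi_v$.

---

**Theorem 5.2.** *Every separating format with a tempted pair solves CSL in $O(\log n)$ rounds, with the guarantees stated in Theorem 2.1.*

*Proof.* Apply Lemma 3.4. Unless it already returns $\mathcal S^*$, we obtain a filler pool.

If some pair is anchored, run Algorithm 2. We claim that $\pi_v$ is always a prefix of the smallest label in the coalition of $v$. Given this before an iteration, all members of a coalition have the same string $\pi$. The next bit of their smallest label is $0$ exactly when some member's label begins with $\pi0$, that is, when the coalition meets $X$. So the claim is preserved. At the end, $\pi_v$ identifies the coalition of $v$. This uses $5\lceil\log_2n\rceil$ rounds.

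Otherwise both seats of the tempted pair are quiet. Simulate Algorithm 1 by Lemma 5.1(1), verify its output, and restart if the output is wrong. Theorem 4.3 gives the claimed bound. ∎

Theorem 2.1 now follows from Lemmas 2.2 to 2.4 and Theorems 3.3 and 5.2.

**Corollary 5.3.** *Let the format be one table whose profile is a Nash equilibrium, and suppose that every set of seats has a unique joint best response. If the profile does not maximize total utility and some two players gain by deviating together, then CSL takes $\Theta(\log n)$ rounds, attained deterministically in polynomial time. Otherwise CSL is impossible.*

*Proof.* All seats are quiet. So (S1) holds exactly when some pair gains, and such a pair is anchored by uniqueness. Test (S2) holds exactly when the profile does not maximize total utility. In that case, any seat $t$ in the unique member of $\mathcal D_g(K_g)$ witnesses (S3). ∎

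**Examples.** The tests are easy to apply to familiar games.

*Second-price auctions without reserves.* Let the values be $v_1>v_2>v_3\ge\dots\ge v_k\ge0$, with $v_3$ read as $0$ if $k=2$. Specify truthful bids, and allow reallocation within a coalition. All seats are quiet, and bidders 1 and 2 form a tempted pair. The set of all bidders gains by deviating, while the set of all losers does not. This gives (S2), and (S3) with $t=1$. The complexity is $\Theta(\log n)$. This uses many auctions per round, whereas the auction result of [2] uses one.

*Cournot competition.* Take $k$ firms with zero costs and price $\max(1-Q,0)$, where $Q$ is the total output. At equilibrium each firm produces $q=1/(k+1)$. A group of $m\ge2$ firms cuts its total from $mq$ to $(m+1)q/2$, and may divide the cut in any way. Every pair is tempted and none is anchored. For $k=2$ the three tests coincide, and the complexity is $\Theta(\log n)$. For $k\ge3$, the set $K_g\setminus\{t\}$ belongs to both families in (S3), so CSL is impossible. The platform cannot tell whether the last firm has joined the cartel.

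*Matching pennies at a pure profile.* The loser deviates when alone, and a pair of teammates never deviates. The format is separating and has no tempted pair, so the complexity is $\Theta(n)$.

## 6 Multiple-bit CSL with Small Coalitions and Unknown Games

The obstructions behind (S2) and (S3) involve a coalition of all agents. When very large coalitions are ruled out, these two tests are no longer needed. Throughout this section, we are promised that every coalition has at most $c$ members, where
$$c\ge2\qquad\text{and}\qquad50(k-2)^2c\le n.$$
For $k=2$ this is no restriction.

**Theorem 6.1.** *Under this promise, CSL is impossible if (S1) fails. It takes $\Theta(n)$ rounds if (S1) holds and there is no tempted pair. It takes $\Theta(\log n)$ rounds if there is a tempted pair. The constants in the upper bounds are absolute.*

*Proof.* The lower bounds of Section 2.1 that we need use only coalitions of size at most two, so they still apply.

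For the upper bounds, choose $5(k-2)$ agents uniformly at random. They fail to form a filler pool with probability at most
$$\binom{5(k-2)}2\frac cn\le\frac14.$$
Suppose that they do form one. If there is a tempted pair, run Algorithm 1 or Algorithm 2 through Lemma 5.1. For $n\ge3$, the overall success probability is at least $\frac34(1-8n^{-4})\ge\frac23$.

If only (S1) holds, apply the five-round construction of Lemma 5.1 to a matching, using the seats $s,t$ from (S1). For each edge $uv$, at least three rounds are clean for the coalitions of both endpoints. In such a round, $u$ and $v$ sit at only one table. The deviating seats among $s,t$ form a member of $\mathcal D_g(\{s,t\})$ if $u$ and $v$ are teammates, and of $\mathcal D_g(\{s\}\mid\{t\})$ otherwise. These families are disjoint, so a majority vote decides the edge. All pairs are decided in $5n$ rounds. ∎

Under the promise, then, Cournot competition with any fixed $k\ge2$ takes $\Theta(\log n)$ rounds. So does any zero-sum game at an equilibrium from which some pair gains, although every such game fails (S2).

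Our last result removes the need to know the game.

**Theorem 6.2.** *There are an absolute constant $C$ and a randomized algorithm, given only $n$ and $k$, with the following property. Let $g$ be any table with $k$ seats whose profile is a Nash equilibrium from which some two players gain by deviating together. Under the promise, and for $n\ge3$, the algorithm solves CSL with copies of $g$ in at most $C\log_2n$ rounds.*

*Proof.* Choose the fillers at random as in Theorem 6.1, and suppose that they form a filler pool. Modify the simulation of Lemma 5.1(1) as follows. For each edge, open one table for every pair of seats, instead of for one known pair.

All seats are quiet. So an agent with no internal edge still does not deviate in any clean round. For an internal edge, one of its tables places the two teammates in a pair of seats that gains, so an endpoint deviates in every clean round. The reported set again satisfies (C1) and (C2).

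Run Algorithm 1 on this simulated oracle. It uses $5(\tau+2\tau')$ rounds and succeeds with probability at least $2/3$. ∎

If no pair gains, then (S1) fails and learning is impossible even with full knowledge of the payoffs. Together with Lemma 2.3, this shows that, for an equilibrium and under the promise, knowing the payoffs saves at most an absolute constant factor in the number of rounds.

## 7 Conclusion and Future Work

For games with a bounded number of players that can be run in parallel, we have determined up to constant factors how many rounds it takes to learn a coalition structure by matchmaking. The answer is logarithmic or linear, or the task is impossible, and the case can be read from the best responses at a single table for each test. For equilibria and small coalitions, the logarithmic bound does not require knowing the payoffs.

Four questions remain open. (i) Can $O(\log n)$ cover queries be achieved deterministically, or in polynomial time with practical constants? (ii) What is the classification when each agent may sit at only $d$ tables per round? (iii) What changes if a deviating coalition may also make payoff-irrelevant changes at other tables? (iv) If (S1) fails but triples can gain, how quickly can the larger coalitions be learned?

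## References

[1] Y. E. Xu, C. K. Ling and F. Fang. Learning coalition structures with games. *AAAI*, 2024. arXiv:2312.09058.

[2] Y. E. Xu, Z. Feng and F. Fang. Deviate or not: Learning coalition structures with multiple-bit observations in games. arXiv:2412.10636, 2024.

[3] P. Mazrooei, C. Archibald and M. Bowling. Automating collusion detection in sequential games. *AAAI*, 2013.

[4] T. Bonjour, V. Aggarwal and B. Bhargava. Information theoretic approach to detect collusion in multi-agent games. *UAI*, 2022.

[5] P. Hespanhol and A. Aswani. Hypothesis testing approach to detecting collusion in competitive environments. arXiv:2003.09967, 2020.

[6] I. Abraham, D. Dolev, R. Gonen and J. Halpern. Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation. *PODC*, 2006.

[7] W. E. Devanny, M. T. Goodrich and K. Jetviroj. Parallel equivalence class sorting: Algorithms, lower bounds, and distribution-based analysis. arXiv:1605.03643, 2016.

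[8] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

[9] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[10] A. Scott, P. Jeavons and L. Xu. Feedback from nature: An optimal distributed algorithm for maximal independent set selection. arXiv:1211.0235, 2012.

[11] M. Aldridge, O. Johnson and J. Scarlett. Group testing: An information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15(3–4), 2019.

[12] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

## Appendix A. Single-bit CSL with a Fixed Format

Suppose now that the platform learns only whether $O$ is empty, as in [1]. Call a pattern **bit-separated** if some seating of one table with the pattern's agents forces $O=\varnothing$ under one of its partitions and $O\ne\varnothing$ under the other.

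**Theorem A.1.** *Fix $k$ and a format. If some pattern is not bit-separated, single-bit CSL is impossible for all $n\ge k+2$. Otherwise its round complexity is $\Theta(n\log n)$ if some table has only quiet seats and has a tempted pair, and $\Theta(n^2)$ if no table does.*

*Proof.* Suppose that a pattern is not bit-separated. Enlarge its set $W$ so that the pattern covers $N$. A table has at most $k$ seats, so every seating on $N$ is a copy of a seating in the original pattern. At every table, the adversary can therefore make the presence of a deviator the same under both structures. The observations then agree.

Now suppose that all four patterns are bit-separated, and fix a witness table for each. To compare two agents, place them in a set of $n_0$ agents and try every seating of the witness tables within that set. By Lemma 3.1, this decides the pair in $O(1)$ rounds. Hence $O(n^2)$ rounds always suffice.

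Suppose that some table has only quiet seats and has a tempted pair. With $O(n)$ comparisons, find $k-2$ entire coalitions, stopping if this exhausts $N$. Use one member of each as a filler. These fillers never deviate, and they have no teammates among the remaining agents. So one round tells whether a remaining agent has a teammate in any given set of remaining agents. As in [1], binary search then finds an earlier teammate for each agent that has one, in $O(n\log n)$ rounds in total. The count in Lemma 2.3, with one bit per round, gives the matching lower bound.

Finally, suppose that there is no such table. Let an agent with no teammate at its table deviate whenever its seat is not quiet. Let two teammates stay put at every table whose seats are all quiet, which is allowed because no such table has a tempted pair.

A round that uses only all-quiet tables gives $O=\varnothing$ under $\mathcal S_0$ and under every $\mathcal S_{ab}$. In any other round, fix one non-quiet seat at one opened table. Its occupant deviates under $\mathcal S_0$. It also deviates under $\mathcal S_{ab}$, unless $\{a,b\}$ consists of that occupant and another agent at the same table. So each round exposes at most $k-1$ pairs. The argument of Lemma 2.4 then shows that at least $\binom n2/(3(k-1))$ rounds are needed. ∎
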